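# Packing uniform random boxes in high dimensions: An on-line algorithm and an off-line lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the packing of $n$ boxes with independent uniform sides into unit cubes when the dimension $d$ grows. Let $s=n^{1/d}$. If $s\to\infty$, $s=o(d/\ln d)$ and rotation is forbidden, the expected optimal number of bins exceeds the expected volume by the factor $\exp((e^{-1/2}+o(1))d/s)$. A randomized on-line algorithm that knows $n$ attains the same estimate. The wasted space becomes negligible only at $n=d^{(1+o(1))d}$. If the sides of a box may be permuted, then for each fixed $\zeta>0$, $(2+\zeta)^d$ items suffice to fill a constant fraction of the space on-line.

**Keywords:** Bin-packing, average-case analysis, on-line algorithms, high dimensions, entropy.

## 1 Introduction

In box-packing, an item is a box with sides $x=(x_1,\dots,x_d)\in(0,1]^d$ and a bin is a unit cube. The items must be placed parallel to the axes, with disjoint interiors, in as few bins as possible. Rotation is forbidden unless we say otherwise. An on-line algorithm fixes the bin and the position of each item before it sees the next one.

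Our input consists of $n$ items with independent uniform sides. Their expected total volume is $n2^{-d}$. We ask how many items are needed, as a function of $d$, before the number of bins comes close to this volume, and how many bins are needed until then.

The one-dimensional problem is well understood, both for uniform items [13] and for general distributions [1, 7]. For fixed $d\ge3$, Karp, Luby and Marchetti-Spaccamela [11] obtained expected wasted space $O(n^{(d-1)/d})$ off-line. Chang, Wang and Kankanhalli [3] obtained $O(n^{(d+1)/(d+2)})$ on-line with their algorithm `HashPacking`. The constants in these bounds depend on $d$. `HashPacking` keeps $(m+1)^d$ buckets to work at precision $1/m$, so it needs a very long input when $d$ is large. Dependence on $d$ has been studied in the worst case, where an asymptotic on-line ratio of about $1.691^d$ is attainable [6, 8]. We know of no earlier result that determines it for uniform items.

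Let $s=n^{1/d}$, and suppose that $s\to\infty$ and $s=o(d/\ln d)$. We prove that an optimal off-line packing uses on average

$$n2^{-d}\exp\Big(\big(e^{-1/2}+o(1)\big)\frac ds\Big)$$

bins, and we give a randomized on-line algorithm, knowing $n$, with the same estimate (Theorem 1). For all $n$ and all $d\ge2$, we determine the exponent up to a constant factor and an additive $O(\ln d)$ (Theorem 2). In particular, fix $\zeta>0$ and let $d\to\infty$. With at most $d^{(1-\zeta)d}$ items, even an optimal packing wastes almost all of its space. With at least $d^{(1+\zeta)d}$ items, an on-line algorithm wastes almost none.

Rotation, which was left aside in [3], removes this obstacle. If sides may be permuted, an on-line algorithm that knows $n$ fills a constant fraction of the space once $n\ge(2+\zeta)^d$. It fills almost all of it when $s$ and $d$ both tend to infinity (Theorem 3).

The following heuristic explains the constant. Most of the volume belongs to items of volume about $u=e^{-d/2}$. An item fits into a given cell of about this volume, and fills at least a fraction $e^{-t}$ of it, with probability roughly $ut^d/d!$. This equals $1/n$ when $t\approx e^{-1/2}d/s$. The main work is to show that an off-line packing, whose geometry is arbitrary and is chosen after the items are seen, does no better.

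## 2 Definition

We write $|\cdot|$ for the volume of an item or box, the length of an interval, or the size of a finite set. Let $L_n$ be a list of $n$ independent items, uniform on $(0,1]^d$, with $d\ge2$. Let $\mathtt A[L_n]$ be the number of bins used by algorithm $\mathtt A$, and let $\mathtt{OPT}$ be an optimal off-line algorithm. Put

$$\rho_{\mathtt A}=\frac{E[\mathtt A[L_n]]}{n2^{-d}},\qquad s=n^{1/d},\qquad K=\frac ds .$$

Then $\rho_{\mathtt A}\ge\rho_{\mathtt{OPT}}\ge1$, and the expected wasted space is $(\rho_{\mathtt A}-1)n2^{-d}$. Our on-line algorithms know $n$, that is, they are closed-end.

In Sections 3 and 4, the pair $(n,d)$ runs through a sequence with

$$s\to\infty,\qquad K/\ln d\to\infty, \tag{1}$$

and statements concern sufficiently late terms. Thus $d\to\infty$, $s\le d$, $K=o(d)$, and every fixed power of $d$ or $\ln n$ is $e^{o(K)}$. Constants in $O(\cdot)$ are absolute. The rates in $o(\cdot)$ may depend on the sequence and on the fixed parameters $\alpha$ and $M$ introduced below.

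A *pattern* is a division of the unit cube into finitely many boxes, called *cells*. Given a random division of $[0,1]$ into intervals, its *product pattern* is obtained by dividing each of the $d$ axes independently in this way.

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, with natural logarithms. We use their standard properties [5] and two consequences of Jensen's inequality. For a discrete variable $U$ and a function $\varphi$,

$$H(U)\le E[\varphi(U)]+\ln\sum_u e^{-\varphi(u)}. \tag{2}$$

If $\psi\ge0$ and $\sum_u Pr(U=u)\psi(u,z)\le a$ for every $z$, then

$$I(U;Z)\ge E[\ln\psi(U,Z)]-\ln a. \tag{3}$$

## 3 On-line packing

As in [3], we hash items to buckets, each holding a list of bins. Our buckets are random, like the codebooks of rate-distortion theory [5], and an item chooses among them by rejection sampling, in the manner of [10].

Suppose we are given a random pattern in which each cell $c$ carries a function $r_c\ge0$ on $(0,1]^d$. This function has integral at most 1 and vanishes on items that do not fit in $c$. Put $R(x)=\sum_c r_c(x)$. For a parameter $\theta$, the algorithm `RandomHash` has three steps.

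1. Create $N=\lceil\theta^{-1}\ln n\rceil$ buckets, and draw a pattern for each independently.
2. For an incoming item $x$, visit the buckets in order. In the current bucket, choose cell $c$ with probability $r_c(x)/\max(n,R(x))$. With the remaining probability, move on.
3. If a cell is chosen, place $x$ there in the first bin of the bucket where that cell is empty, adding a bin if necessary. Otherwise give $x$ a bin of its own.

**Lemma 1** *Suppose that the patterns have at most $n$ cells, that $1/n\le\theta\le1$, and that $E[\min(1,R(x)/n)]\ge\theta$ for every $x$ in a set $D$. Then `RandomHash` packs the items of $L_n$ lying in $D$ into $O(\theta^{-1}\ln^2n)$ bins on average.*

**Proof**

An item of $D$ chooses no cell with probability at most $(1-\theta)^N\le1/n$. Given the patterns, the number $U_c$ of items sent to a cell $c$ is binomial with mean at most 1, so $E[e^{U_c}]\le e^2$. By Jensen's inequality, $E[\max_cU_c]\le\ln(Nn)+2=O(\ln n)$. No bucket holds more than $\max_cU_c$ bins. □

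Fix $0<\alpha\le1/10$ and put $\epsilon=e^{-1/2+4\alpha}/s$. We pack three kinds of items in separate bins.

- An item is *small* if $|x|\le e^{-(1/2+\alpha)d}$.
- An item that is not small is *exceptional* if more than $\alpha d$ of its sides lie within $\sqrt\epsilon$ of $1/2$ or of 1.
- All other items are *ordinary*.

An item is exceptional with probability at most $2^d(3\sqrt\epsilon)^{\alpha d}\le2^{-d}$. Each exceptional item gets its own bin.

**Lemma 2** *The ordinary items can be packed on-line into $O(n2^{-d}e^{\epsilon d}\ln^2n)$ bins on average.*

**Proof**

With probability $1/(1+2\epsilon)$, cut $[0,1]$ at a uniform point, and otherwise leave it whole. Use the product pattern. Define

$$g(t,y)=\frac{1+\epsilon}{\epsilon t}\Big(\frac ty\Big)^{1+1/\epsilon}\quad\text{for }0<t\le y,$$

and $g(t,y)=0$ otherwise. This is a probability density in $t$. A cell with sides $y_1,\dots,y_d$ carries the function $\prod_jg(x_j,y_j)$. Hence $R(x)=\prod_jR_j$, where $R_j$ is the sum of $g(x_j,y)$ over the lengths $y$ of the parts of axis $j$. For every $x_j$,

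$$E[R_j]=\frac2{1+2\epsilon}\int_{x_j}^1g(x_j,y)\,dy+\frac{2\epsilon}{1+2\epsilon}g(x_j,1)=\frac{2(1+\epsilon)}{1+2\epsilon}=:\kappa\ge2e^{-\epsilon}.$$

Fix an ordinary item $x$. Let $Pr^*$ be the law of the pattern reweighted by $R(x)/\kappa^d$. The same calculation shows that under $Pr^*$ the parts of axis $j$ have lengths $y_j$ and $1-y_j$, where $y_j=\min(1,x_je^{\epsilon\xi_j})$ and the $\xi_j$ are independent exponential variables of mean 1.

Put $V_j=\ln(\epsilon x_jR_j/(1+\epsilon))$. We always have $V_j\le\ln2$. Suppose that $x_j$ is farther than $\sqrt\epsilon$ from both $1/2$ and 1, and that $\xi_j\le\epsilon^{-1/4}$. Then $y_j<x_j+\sqrt\epsilon<1$. If $x_j>1/2$, the other part is shorter than $x_j$. If $x_j<1/2$, the other part is longer than $1/2$, and $(2x_j)^{1/\epsilon}\le e^{-2/\sqrt\epsilon}$. In both cases

$$V_j\le\ln\big(e^{-\xi_j}+e^{-2/\sqrt\epsilon}\big)\le-\xi_j+o(1).$$

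So at least $(1-\alpha)d$ of the $V_j$ are bounded above by independent variables of mean $-1+o(1)$ and bounded variance. By Chebyshev's inequality, $\sum_jV_j\le-(1-2\alpha)d$ with $Pr^*$-probability at least $1/2$. In that event,

$$\frac1d\ln R(x)\le-(1-2\alpha)+\ln\frac{1+\epsilon}\epsilon+\frac12+\alpha=\ln s-\alpha+o(1),$$

so $R(x)\le n$. Therefore

$$E[\min(1,R(x)/n)]\ge\frac{\kappa^d}n\,Pr^*(R(x)\le n)\ge\frac{\kappa^d}{2n},$$

and Lemma 1 applies. □

For small items we cut the axes into more than two parts. We use the following case of the Perfect Packing Theorem [4]: *for integers $1\le l\le m$, a list of $m$ copies of each of $1,\dots,l$ can be split into groups of sum exactly $m$.*

**Lemma 3** *The small items can be packed on-line into $O(n2^{-d}\ln^2n)$ bins on average.*

**Proof**

For $1\le k\le m$, let $w_k=\int_{(k-1)/m}^{k/m}t^{-\alpha}dt$, and let $\bar w=\sum_kkw_k/m$. As $m\to\infty$, $2\bar w$ tends to $1/(1-\alpha/2)<e^{\alpha/2+\alpha^2}$. Fix $m=m(\alpha)$ with $2\bar w\le e^{\alpha/2+\alpha^2}$.

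The $w_k$ decrease. Put $w_{m+1}=0$, and give the weight $(w_l-w_{l+1})/m$ to each group that the cited theorem provides for $l$. Parts of size $k$ then have total weight $w_k$, so the groups have total weight $\bar w$. Normalizing gives a random division of $[0,1]$ with $w_k/\bar w$ parts of length $k/m$ on average. Use its product pattern.

Let $\Gamma=e^{(\alpha/2+\alpha^2)d}$. For a cell $c$ with sides $k_j/m$, set $r_c(x)=\Gamma/\prod_jw_{k_j}$ if $x$ is small and $\lceil mx_j\rceil=k_j$ for all $j$. Set $r_c(x)=0$ otherwise. Small items satisfy $\Gamma\le|x|^{-\alpha}$, so $\int r_c\le1$. Since $w_k\ge1/m$, we have $R(x)\le\Gamma m^{2d}\le n$. Finally, $E[R(x)]=\Gamma/\bar w^d\ge2^d$ for small $x$. Apply Lemma 1 with $\theta=2^d/n$. □

Add the bounds for the three kinds of items, and let $\alpha$ tend to zero sufficiently slowly. We obtain an on-line algorithm $\mathtt A$ with

$$\ln\rho_{\mathtt A}\le(e^{-1/2}+o(1))K. \tag{4}$$

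## 4 Off-line packing

We first replace an arbitrary packing of random items by a non-random weighted family of boxes with few overlaps. We then bound the weight of every such family.

Let $\delta=d^{-2}$ and $\tau=s^{-2/3}$. Let $G$ be the set of multiples of $\delta$ in $[\tau,1-2\delta]$. An item has *shape* $x\in G^d$ if, for each $j$, its $j$-th side lies in $(x_j+\delta,x_j+2\delta]$. Each shape has probability $\delta^d$. Wherever such an item is placed, it contains a box with sides $x$ whose endpoints are multiples of $\delta$.

**Lemma 4** *There are a set $X\subseteq G^d$ and a number $v=e^{-d/2+o(d)}$ such that every $x\in X$ satisfies*

$$v\le|x|\le ev,\qquad\sum_j1/x_j\le10d,$$

*and such that $n'=n\delta^d|X|$ satisfies $n'v\ge n2^{-d}e^{-o(K)}$.*

**Proof**

We have $\delta^d\sum_{x\in G^d}|x|=(\frac12-O(\tau^2+\delta))^d=2^{-d}e^{-o(K)}$. Draw $x\in G^d$ with probability proportional to $|x|$. Its coordinates are independent, and $E[1/x_j]\le2+o(1)$. The variable $\ln x_j$ has bounded variance, and its mean tends to $\int_0^12t\ln t\,dt=-1/2$.

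By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have $\sum_j1/x_j\le10d$ and $\ln|x|$ lies within $d^{2/3}$ of its mean. Split this range into at most $d$ intervals of length at most 1. One of them retains probability at least $1/(2d)$, and it defines $X$ and $v$. □

In particular, $n'\to\infty$. For the rest of this section, a *box* is a product $B=\prod_jB_j\subseteq[0,1]^d$ of closed intervals whose endpoints are multiples of $\delta$ and whose vector of lengths lies in $X$. We call this vector its shape. Two boxes *overlap* if their interiors meet, so a box overlaps itself.

Put $\Delta=d^3$. A nonnegative weighting $\nu$ of the boxes is *sparse* if

- the boxes of any one shape have total weight at most $n\delta^d$, and
- each box of positive weight overlaps boxes of total weight at most $\Delta$.

The next proof is a weighted form of the fingerprint argument of Kleitman and Winston [12]. Blais and Seth [2] applied that method to random samples of constraint satisfaction problems, which is the closest use known to us.

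**Lemma 5** *If every sparse weighting has total weight at most $W$, where $W\ge1$, then $\mathtt{OPT}[L_n]>n'/(2W)$ with probability $1-o(1)$.*

**Proof**

Take $N=\lfloor n'/(2W)\rfloor$ bins. A *placement* is a box in one of these bins. There are at most $n\delta^{-2d}\le d^{5d}$ placements, and we fix an order on them. For a set $A$ of placements, let $A_x$ be its members of shape $x$, and give each member of $A_x$ the weight $n\delta^d/|A_x|$.

Let $P$ be any set of pairwise non-overlapping placements. Start with $A$ equal to all placements and $F$ empty. As long as some $b\in A$ overlaps members of $A$ of current total weight above $\Delta$, take the first such $b$ and do the following.

- If $b\notin P$, delete $b$ from $A$.
- If $b\in P$, add $b$ to $F$ and delete from $A$ everything that overlaps $b$.

At the end, $P\subseteq A\cup F$. The final $A$ is determined by $F$, because running the procedure with $F$ in place of $P$ gives the same steps.

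The potential $n\delta^d\sum_{x\in X}\sum_{k=1}^{|A_x|}1/k$ starts at no more than $n'(1+5d\ln d)$. It never increases, and it drops by more than $\Delta$ whenever $F$ grows. Hence $|F|=O(n'd^{-2}\ln d)$. Over all $P$, there are therefore at most $\exp(O(n'd^{-1}\ln^2d))=e^{o(n')}$ final sets $A$.

Fix one of them. Its weighting is sparse in each bin, so its total weight is at most $NW\le n'/2$. Thus the expected number of items with a shape $x\in X$ for which $A_x$ is empty is at least $n'/2$. By Chernoff's bound, there are at least $n'/4$ such items except with probability $e^{-n'/16}$. With probability $1-o(1)$, this holds for all final sets at once.

A packing of $L_n$ into $N$ bins gives a set $P$, with one placement inside each item whose shape lies in $X$. The placements of the items just counted would all belong to $F$. This is impossible, since $|F|<n'/4$. □

Now fix a sparse weighting $\nu$ and a large constant $M$. Put

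$$\eta=M/s,\qquad\beta=M^{-1/2},\qquad\gamma=M^{-4}.$$

Note that $\eta d=MK$ and $\eta/\tau\to0$. A *cluster* is a set of boxes of positive weight in which corresponding endpoints differ by at most $\eta$. It is *heavy* if its weight is at least $e^{-\beta d}$. Remove heavy clusters one after another until none remains. Let $W_1$ be the weight removed and $W_0$ the weight that remains.

**Lemma 6** $W_0v\le e^{-K+o(K)}$.

**Proof**

All sums here are over the remaining boxes. Apply the Cauchy–Schwarz inequality to $\sum_B\nu(B)1_B$ on the unit cube to get

$$(W_0v)^2\le\sum_{B,B'}\nu(B)\nu(B')|B\cap B'|.$$

Let $\|B-B'\|$ be the $\ell_1$ distance between the vectors of $2d$ endpoints. We have $|B_j\cap B'_j|\le|B_j|e^{-|B_j\setminus B'_j|}$, and likewise with $B$ and $B'$ exchanged. Taking the geometric mean gives $|B\cap B'|\le ev\,e^{-\|B-B'\|/2}$. For fixed $B$, the boxes $B'$ at distance above $2K$ therefore contribute at most $ev\Delta e^{-K}$ to $\sum_{B'}\nu(B')|B\cap B'|$.

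For every other $B'$, round the entries of $(B'-B)/\eta$ to the nearest integers. Rounding at most doubles an absolute value, so the result has $\ell_1$ norm at most $4d/M$. The number of such integer vectors is at most

$$M^{4d/M}\Big(\sum_{k\in\mathbb Z}M^{-|k|}\Big)^{2d}\le e^{\beta d/2}.$$

Boxes with the same rounded vector form a cluster, which is not heavy. These boxes thus contribute at most $ev\,e^{-\beta d/2}$ in all. Hence $W_0v\le e(\Delta e^{-K}+e^{-\beta d/2})$. □

The *core* of a heavy cluster is the intersection $C=\prod_jC_j$ of its boxes. Write $C_j=[a_j,b_j]$ and $y_j=b_j-a_j$. All its boxes lie in the *hull* $\prod_j[a_j-\eta,b_j+\eta]$. Every shape $x$ in the cluster has $y_j\ge x_j-2\eta\ge x_j/2$. Consequently

$$y_j\ge\tau/2,\qquad\sum_j1/y_j\le20d,\qquad v\le|\text{hull}|\le e^{40MK}|C|. \tag{5}$$

For $z$ in the hull, say that $z_j$ is *near the left end* if $z_j\le a_j+2\eta$, and *near the right end* if $z_j\ge b_j-2\eta$. Let $S(z)$ count the coordinates that are near an end.

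A heavy cluster contains many different shapes. The next lemma shows that it must therefore spread over much more space than a single box.

**Lemma 7** *Draw $B$ from a heavy cluster with probability proportional to $\nu$. There is a random point $Z\in B$ such that*

(a) *given $B$, the density of $Z$ is at most $1_B(z)\gamma^{-S(z)}/|C|$;*

(b) $E[S(Z)]\le120MK$;

(c) $h(Z)\ge\ln v+(e^{-1/2}-O(\beta)-o(1))K$.

**Proof**

We draw $Z_1,\dots,Z_d$ in turn. At step $j$, put

$$f(t)=Pr(t\in B_j\mid Z_{<j}),\qquad Y_j=\{t:f(t)\ge\gamma\}.$$

The set $Y_j$ is an interval with endpoints in $\delta\mathbb Z$, and $C_j\subseteq Y_j\subseteq[a_j-\eta,b_j+\eta]$. Given $B$ and $Z_{<j}$, let $Z_j$ have density $1/(|Y_j|f(t))$ on $(B_j\cap Y_j)\setminus C_j$. This uses probability at most $2\eta/(\gamma y_j)<1$. Spread the rest uniformly over $C_j$.

This density is at most $1/y_j$ on $C_j$ and at most $1/(\gamma y_j)$ elsewhere, which gives (a). Averaged over $B$, given $Z_{<j}$, it equals $1/|Y_j|$ on $Y_j\setminus C_j$ and is constant on $C_j$. So $Z_j$ is uniform on $Y_j$ given $Z_{<j}$. It is near an end with probability at most $6\eta/y_j$, which gives (b). Moreover,

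$$h(Z)=\sum_jE[\ln|Y_j|]. \tag{6}$$

Let $x$ be the shape of $B$. No shape has probability above $n\delta^de^{\beta d}$. By (a), (b) and (5),

$$I(B;Z)=h(Z)-h(Z\mid B)\le40MK+120MK\ln(1/\gamma)=o(d).$$

Therefore

$$\sum_jH(x_j\mid Z_{<j})\ge H(x\mid Z)\ge H(x)-I(B;Z)\ge d\Big(\ln\frac1{s\delta}-\beta-o(1)\Big). \tag{7}$$

Next we bound the same entropies from above. The gap $D_j=|Y_j|-x_j$ is a multiple of $\delta$ with $|D_j|\le2\eta$. It is negative only if $B_j$ sticks out of $Y_j$, which has probability at most $2\gamma$. Thus $E[\max(-D_j,0)]\le4\gamma\eta$.

Put $\lambda=e^{-1/2}/s$. Apply (2) to $D_j$, given $Z_{<j}$, with $\varphi(t)=t/(\lambda y_j)$ for $t\ge0$ and $\varphi(t)=M^2|t|/(\lambda y_j)$ for $t<0$. The sum in (2) is at most $1+(1+M^{-2})\lambda y_j/\delta$, and $\lambda y_j/\delta\to\infty$ because $s\le d$. Hence

$$H(x_j\mid Z_{<j})\le\frac{E[D_j]+8M^2\gamma\eta}{\lambda y_j}+\ln\frac{\lambda y_j}\delta+M^{-2}+o(1).$$

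Sum over $j$. By (5), the terms containing $\gamma$ add up to $O(d/M)$. Since $\prod_jy_j\le ev=e^{-d/2+o(d)}$, the logarithms add up to at most $d(\ln\frac1{s\delta}-1+o(1))$. Comparison with (7) yields

$$\sum_jE[D_j]/y_j\ge\lambda d\,(1-O(\beta)-o(1)).$$

Both $|Y_j|$ and $x_j$ lie in $[y_j,y_j+2\eta]$, so

$$\ln|Y_j|\ge\ln x_j+D_j/y_j-4\eta^2/y_j^2.$$

By (5), the last terms add up to $O(MK\eta/\tau)=o(K)$. Now (c) follows from (6), $|x|\ge v$ and $\lambda d=e^{-1/2}K$. □

It remains to show that different clusters cannot share much of this extra space.

**Lemma 8** $\ln(W_1v)\le-(e^{-1/2}-O(\beta)-o(1))K$.

**Proof**

We may assume that $W_1v\ge e^{-K}$. Choose a removed cluster $i$ with probability $\pi_i$ proportional to its weight, and draw $Z$ by Lemma 7. Write $p_i$ for the density of $Z$ given $i$, and $S_i$ for the function $S$ of cluster $i$. Put $p=\sum_i\pi_ip_i$. Since $Z$ lies in the unit cube, $h(Z)\le0$.

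Let $i'$ be a conditionally independent copy of $i$, given $Z$. The triple $(i,i',Z)$ has density $\pi_i\pi_{i'}p_i(z)p_{i'}(z)/p(z)$.

In coordinate $j$, let $i'$ *advise* the direction right if $z_j$ is at most the midpoint of the $j$-th side of its core, and left otherwise. Call $j$ *bad* if $z_j$ is near the right end for $i$ and the advice is right, or near the left end for $i$ and the advice is left. Let $w=w(i,i',z)$ count the bad coordinates.

*There are few bad coordinates.* Put $\Lambda=\tau/(30\eta)$, which tends to infinity. Take $B$ in cluster $i$ and $B'$ in cluster $i'$. The values of $z_j\in B_j\cap B'_j$ that make $j$ bad have measure at most $6\eta$. Suppose there is one, say with the advice right. Then $B_j$ ends at most $3\eta$ to the right of the midpoint used by $i'$, so $|B'_j\setminus B_j|\ge\tau/4-3\eta\ge6\eta\Lambda$. Whether or not there is such a value,

$$\int_{B_j\cap B'_j}\Lambda^{1[j\text{ bad}]}\,dz_j\le|B'_j|.$$

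Multiplying over $j$ gives $\int_{B\cap B'}\Lambda^w\,dz\le ev$. By Lemma 7(a), (5) and sparseness,

$$E\big[\Lambda^w\gamma^{S_i+S_{i'}}p(Z)\big]\le\frac{e^{80MK}}{(W_1v)^2}\sum_{B,B'}\nu(B)\nu(B')\int_{B\cap B'}\Lambda^w\,dz\le\frac{e^{80MK+1}\Delta}{W_1v},$$

where the sum is over removed boxes. Take logarithms and apply Jensen's inequality. Using $E[\ln p(Z)]=-h(Z)\ge0$ and Lemma 7(b), we get

$$E[w]\ln\Lambda\le\big(80M+240M\ln(1/\gamma)+2\big)K.$$

Since $M$ is fixed, $E[w]=o(K)$.

*The point $Z$ nearly identifies its cluster.* Given $i'$ and $z$, move each coordinate of $z$ by $2\eta$, independently. Follow the advice with probability $1-M^{-2}$, and go the other way with probability $M^{-2}$. Let $\psi(i,i',z)$ be the probability that the new point lies in the interior of the core of $i$.

Let $z$ lie in the hull of $i$. A coordinate that is not near an end may move either way, and a coordinate near an end may move inward. So

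$$\psi\ge(1-M^{-2})^{S_i}M^{-2w},\qquad\text{and hence}\qquad E[\ln\psi]\ge-O(K/M)-o(K).$$

The boxes containing any given point in their interiors all overlap, so their weight is at most $\Delta$. Thus $\sum_i\pi_i\psi(i,i',z)\le\Delta/W_1$ for all $i'$ and $z$. By conditional independence and (3),

$$I(i;Z)=I\big(i;(i',Z)\big)\ge\ln(W_1/\Delta)-O(K/M)-o(K).$$

Insert this and Lemma 7(c) into $0\ge h(Z)=h(Z\mid i)+I(i;Z)$. As $\ln\Delta=o(K)$, the lemma follows. □

Since $M$ is arbitrarily large, Lemmas 6 and 8 bound the total weight of every sparse weighting by $W=v^{-1}\exp(-(e^{-1/2}-o(1))K)$. This $W$ exceeds 1. By Lemmas 4 and 5, with probability $1-o(1)$,

$$\mathtt{OPT}[L_n]\ge n2^{-d}\exp\big((e^{-1/2}-o(1))K\big).$$

Together with (4), this proves our main result.

**Theorem 1** *Suppose that $s=n^{1/d}\to\infty$ and $s=o(d/\ln d)$. For uniform items without rotation,*

$$\ln\rho_{\mathtt{OPT}}=(e^{-1/2}+o(1))\,d/s,$$

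*and a randomized closed-end on-line algorithm satisfies the same estimate.*

## 5 Other input lengths, and rotation

We now drop assumption (1). The algorithms of this section reserve cells for classes of items, a standard device [1, 9].

**Lemma 9** *Suppose that the items are assigned on-line and independently to $T$ classes, with $\mu_c$ items in class $c$ on average. Suppose that a random pattern, taking finitely many values, reserves on average at least $\mu_c/N$ cells for each class $c$. Each cell is reserved for at most one class, and every item of that class fits in it. Then the items can be packed on-line into at most $N+\sqrt{NT}+T$ bins on average.*

**Proof**

Put $\theta=\frac12\sqrt{T/N}$. Consider the linear program that minimizes a fractional number of patterns supplying at least $(1+\theta)\mu_c$ cells for each $c$. Its value is at most $(1+\theta)N$, and a basic optimal solution uses at most $T$ patterns. Round this solution up and prepare these bins.

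Each item takes a free cell of its class, or its own bin if none is left. The number $U$ of items in class $c$ has variance at most $\mu_c$. Since $\max(t-a,0)\le t^2/(4a)$ for $a>0$, the expected overflow $E[\max(U-\mu_c-\theta\mu_c,0)]$ is at most $1/(4\theta)$. The total is at most $(1+\theta)N+T+T/(4\theta)$. □

Round all sides up to multiples of $1/m$, and cut each axis independently at a uniform point of $\{0,1/m,\dots,1\}$. These are corner packings as in [3, 11]. Each rounded item has probability $m^{-d}$, and occurs $(2/(m+1))^d$ times on average as a cell. So we may take

$$N=n2^{-d}(1+1/m)^d. \tag{8}$$

For $s\ge8$, choose $m=\lfloor s/8\rfloor$ and use the $T=m^d\le4^{-d}N$ rounded items as classes. Lemma 9 gives $\rho_{\mathtt A}\le(1+2^{1-d})e^{16d/s}$. For $s<8$, one bin per item meets the same bound.

For a lower bound, Theorem 1 provides a constant $s_0\ge1$ such that $\ln\rho_{\mathtt{OPT}}\ge d/(2s)$ whenever $s_0\le s\le d/(s_0\ln d)$. If $d/s<2s_0^2\ln d$, we use only $\rho_{\mathtt{OPT}}\ge1$. Otherwise that bound applies directly, unless $s<s_0$. In this last case, choose an integer $k$ with $s_0^d\le kn\le2s_0^d$. The bound applies to $kn$ items, and $E[\mathtt{OPT}[L_{kn}]]\le kE[\mathtt{OPT}[L_n]]$. So $\ln\rho_{\mathtt{OPT}}\ge d/(4s_0)$ for $n$ items. We have proved the following.

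**Theorem 2** *There are absolute constants $c,C>0$ and a closed-end on-line algorithm $\mathtt A$ such that, for uniform items without rotation and all $n\ge1$, $d\ge2$,*

$$d^{-C}e^{cd/s}\le\rho_{\mathtt{OPT}}\le\rho_{\mathtt A}\le(1+2^{1-d})\,e^{16d/s}.$$

Now allow the sides of an item to be permuted. A class need only record the multiset of rounded sides. For $s\ge50$, take $m=\lfloor ds/50\rfloor$. Then

$$T\le\binom{m+d}d\le\big(e(1+m/d)\big)^d\le(s/8)^d\le4^{-d}N,$$

and (8) and Lemma 9 give $\rho_{\mathtt A}\le(1+2^{1-d})e^{100/s}$.

For $s$ close to 2 we need fewer classes. We apply the linear grouping of [9] to the sides of a single item. Fix an integer $J\ge2$. We may assume $d\ge2J^2$, since for bounded $d$ one bin per item gives a bounded ratio. Put $m=d$ and $l=\lceil d/J\rceil$.

From a rounded item $x$, delete $J$ sides chosen uniformly among its $l$ shortest, with ties broken by index. This leaves a vector $x'$ of length $d-J$. Any given vector arises with probability at most

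$$\binom dJ\binom lJ^{-1}m^{-(d-J)}\le(2J)^Jm^{-(d-J)}.$$

The class of the item records those order statistics $x'_{(i)}$ for which $i\le l$ or $J$ divides $i$. These form a nondecreasing list of at most $3d/J$ values, so $T=\exp(O(d\ln J/J))$. Cut only the first $d-J$ axes, as above. Reserve a cell whose first $d-J$ sides form the vector $y$ for the class with the same recorded order statistics.

Every item of this class fits in the cell after a rotation. For $i\le l$, we have $x_{(i)}\le x'_{(i)}=y_{(i)}$. For $l<i\le d-J$, let $k$ be the multiple of $J$ in $(i-J,i]$. Then

$$x_{(i)}=x'_{(i-J)}\le x'_{(k)}=y_{(k)}\le y_{(i)}.$$

The $J$ longest sides go along the uncut axes. So Lemma 9 applies with $N=e(4J)^Jn2^{-d}$. Given $\zeta>0$, choose $J$ so that $T\le(1+\zeta/2)^d$. This is at most $n2^{-d}$ when $n\ge(2+\zeta)^d$.

**Theorem 3** *Consider uniform items whose sides may be permuted. For every $\zeta>0$, there are a constant $C_\zeta$, independent of $d$, and a randomized closed-end on-line algorithm with $\rho_{\mathtt A}\le C_\zeta$ whenever $n\ge(2+\zeta)^d$. For $s\ge50$, there is a closed-end on-line algorithm with $\rho_{\mathtt A}\le(1+2^{1-d})e^{100/s}$.*

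The base 2 cannot be lowered, since at least one bin is always used and so $\rho_{\mathtt{OPT}}\ge2^d/n$.

## 6 Remarks

Theorem 1 also holds in the open-end model of [3, 13], where $n$ is given and the number of items is uniform on $\{1,\dots,n\}$. The algorithm uses no more bins on a prefix than on the whole list. By subadditivity, the expected optimum is at least $E[\mathtt{OPT}[L_n]]/4$. The expected volume changes only by a constant factor.

Unlike `HashPacking`, the algorithm `RandomHash` may inspect every bucket for each item. We do not know whether the constant $e^{-1/2}$ can be attained in linear time. We have also not determined the exact exponent for fixed $s$, nor where the wasted fraction passes from almost one to almost zero in the range between $s\approx d/\ln d$ and $s\approx d$.
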